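# The price of robustness for recovering one community in the stochastic block model

Claude

*Autonomous unpublished manuscript*

## Abstract

Perry and Wein showed that a monotone adversary does not move the threshold for exactly recovering all communities in the planted partition model. We show that it can move the threshold for exactly recovering one of them. We consider the assortative model with logarithmic degrees, known parameters, and a fixed number of linear-sized communities. Outside a null set of critical parameters, we determine which unions of communities can be recovered exactly against a monotone adversary. The lower bound is information-theoretic, and a polynomial-time semidefinite algorithm matches it. Without an adversary, a community can be recovered once its Chernoff–Hellinger divergence from every other community exceeds $1$. With an adversary, divergences above $9/8$ always suffice, and no smaller constant does.

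## 1 Introduction

### 1.1 Recovering one community

When the communities of a network have different sizes, the small ones may be impossible to tell apart while a large one can be identified without any error. Abbe and Sandon [AS15] determined when this happens in the stochastic block model. A community can be recovered exactly if and only if its Chernoff–Hellinger divergence $D_+$ from each other community is at least $1$.

Perry and Wein [PW15] gave a robust counterpart for the planted partition model. If *all* the divergences exceed $1$, then a semidefinite program (SDP) recovers *all* the communities, even after an adversary adds edges inside communities and deletes edges between them. Does the same hold one community at a time?

We show that it does not, and we find the correct threshold. An adversary can use the ambiguity between two small communities to hide the boundary of a third.

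### 1.2 Models

Fix $r\ge2$, a positive probability vector $\pi\in\mathbb R^r$, and constants $a>b>0$. Put $\ell=\log n$, $p=a\ell/n$ and $q=b\ell/n$. In the **planted partition model**, each vertex $v$ of an $n$-set $V$ independently receives a label $\sigma(v)\sim\pi$. The communities are $S_i=\sigma^{-1}(i)$. The graph $G$ contains each pair independently, with probability $p$ inside a community and $q$ between communities.

In the **semirandom model** [BS95, FK01], an adversary sees $(\sigma,G)$ and produces a **monotone modification** $H$ by adding edges inside communities and deleting edges between them. The algorithm sees $H$ and knows $(a,b,\pi)$.

For $U\subseteq[r]$, write $S_U=\bigcup_{i\in U}S_i$. An algorithm **recovers** $S_U$ if, with high probability, it outputs a partition of $V$ into at most $r$ classes such that $S_U$ is a union of classes. Here "with high probability" means with probability $1-o(1)$ as $n\to\infty$.

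### 1.3 Contributions and prior work

We define an explicit divergence $D_*\le D_+$ and prove the following.

* If $D_*(i,j)>1$ for all $i\in U$ and $j\notin U$, then $S_U$ can be recovered in polynomial time against every monotone adversary.
* If $D_*(i,j)<1$ for one such pair, and the parameters avoid a null set, then no estimator recovers $S_U$. The adversary needs only polylogarithmically many changes.
* For a single community, $D_+>9/8$ against all others guarantees robust recovery, and $9/8$ is optimal.

For example, take $a=26$, $b=13$ and $\pi=(\frac1{13},\frac1{13},\frac{11}{13})$. The large community can be recovered in the random model but not in the semirandom model.

SDPs reach the threshold for recovering the whole partition when there are two communities or several equal ones [HWX15, ABKK15], and for arbitrary fixed proportions [PW15]. Moitra, Perry and Wein [MPW16] proved that a monotone adversary shifts the threshold for *partial* recovery at constant degree.

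For exact recovery, Perry and Wein [PW15] found a separation for general block matrices. There the adversary simulates a harder block model, and they measure its effect by a monotone divergence $D_+^m$. In the planted partition model $D_+^m=D_+$, so that mechanism gives nothing. To our knowledge, ours is the first separation for an exact recovery problem in this model. It shows that $D_+^m$ is not the right criterion for individual communities. It does not contradict the conjecture in [PW15], which concerns the whole partition.

Recovery of large clusters among small ones was studied in [ACX13, ZC23]. These works allow sublinear clusters but do not give sharp constants. Zurek and Chen [ZC23] treat a semirandom model in which the adversary may not add edges inside small clusters. Such additions are the ones our example uses. Robust bounds on the overall misclassification rate [FC19, LM22] count the errors without locating them.

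### 1.4 Overview of techniques

Consider the example above. A polynomial number of vertices in $S_2$ have the neighbor counts of a *typical* vertex of $S_1$, and vice versa. Take a typical $w\in S_2$, and let the adversary join it to a suitable number of these rare vertices of $S_2$.

The resulting graph has a second explanation. In it, $w$ lies in $S_1$ and its new neighbors are typical members of $S_1$. Its old neighbors in $S_2$ become rare members of $S_1$ that the adversary attached to it. So the label of a typical vertex can be hidden.

Now do this around a borderline vertex of $S_3$. The observer still knows how many neighbors it has in $S_1\cup S_2$, but not how they split. This loss lowers the divergence. With more communities the construction can be nested, which leads to a bootstrap process on $[r]$. We make the argument rigorous with a relabeling and resampling that preserves the law of the model exactly.

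The algorithm computes a rough partition and then refines it, as in [AK97, AS15]. The refinement is an SDP that searches for a plausible unmodified graph, an idea used in robust estimation [KSS18, DdNS21]. Our program also marks each vertex as typical or rare. Any mislabeling not predicted by the bootstrap process then forces a small dense subgraph, which a spectral bound excludes. Small dense subgraphs are used similarly in [AK97].

### 1.5 Organization of this paper

Section 2 defines $D_*$ and states the results. Section 3 proves the lower bound, Section 4 derives the constant $9/8$, and Section 5 analyzes the algorithm. Two supporting lemmas are proved in the appendices.

## 2 The semirandom divergence and results

### 2.1 The random model

For $t\in[0,1]$ let
$$h(x,y)=x\log\frac xy-x+y,\qquad \Delta_t(x,y)=tx+(1-t)y-x^ty^{1-t}.$$
Expanding both sides gives
$$t\,h(z,x)+(1-t)\,h(z,y)=\Delta_t(x,y)+h(z,x^ty^{1-t}).\tag{1}$$
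Taking $z=x$ and $z=y$, we obtain
$$\Delta_t(x,y)\le\min\{h(x,y),h(y,x)\}.\tag{2}$$
In our model the Chernoff–Hellinger divergence is
$$D_+(i,j)=\max_{t\in[0,1]}\big[\Delta_t(a\pi_i,b\pi_i)+\Delta_t(b\pi_j,a\pi_j)\big].$$

**Theorem 2.1** ([AS15, Theorem 1]). *Without an adversary, $S_U$ can be recovered if $D_+(i,j)\ge1$ for all $i\in U$, $j\notin U$, and cannot be recovered otherwise.*

### 2.2 The disguise graph

Consider a loopless directed graph on $[r]$. An arrow $i\to j$ will mean that a typical vertex of $S_i$ can be passed off as a possibly rare vertex of $S_j$. Write $i\leftrightarrow j$ if both arrows are present. For a vector $x$ and a set $C$, write $x(C)=\sum_{k\in C}x_k$. Define
$$C_i=\{i\}\cup\{k:i\leftrightarrow k\},\qquad \mu_i=a\pi_i,\qquad \lambda_i=\min\{a\pi_i,\ b\,\pi(C_i)\}.$$
The **cost** of a missing arrow $i\to j$ is
$$c(i,j)=h(\mu_i,\lambda_i)+\mathbf 1[j\not\to i]\;h(\lambda_j,\mu_j).$$

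Start with no arrows, and keep adding arrows of cost at most $1$, updating the costs each time. Costs never increase, so the final graph does not depend on the order. We call it the **disguise graph**. Using its values of $\lambda$, define the **semirandom divergence**
$$D_*(i,j)=\max_{t\in[0,1]}\big[\Delta_t(\mu_i,\lambda_i)+\Delta_t(\lambda_j,\mu_j)\big]\qquad(i\ne j).\tag{3}$$
It is symmetric in $i$ and $j$.

The parameters are **regular** if the disguise graph can be built using only arrows of cost strictly below $1$. There are finitely many directed graphs on $[r]$, and for each of them the costs and (3) scale linearly with $(a,b)$. Hence, for fixed $\pi$ and $a/b$, all but finitely many values of $a$ are regular and have $D_*(i,j)\neq1$ for every pair.

### 2.3 Results

**Theorem 2.2** (Lower bound). *Suppose the parameters are regular and $D_*(i,j)<1$ for some $i\in U$, $j\notin U$. There is a randomized monotone adversary, changing $(\log n)^{O(1)}$ edges, with the following property. Any estimator that outputs a list of $n^{O(1)}$ vertex sets includes $S_U$ with probability $o(1)$. In particular, $S_U$ cannot be recovered.*

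**Theorem 2.3** (Algorithm). *For every $(a,b,\pi)$ there is a polynomial-time algorithm such that, with high probability over $(\sigma,G)$, the following holds for every monotone modification $H$. Up to a renaming of labels that preserves $\pi$, the algorithm gives no vertex of $S_i$ a label $j\ne i$ with $D_*(i,j)>1$. In particular, it recovers $S_U$ whenever $D_*(i,j)>1$ for all $i\in U$, $j\notin U$.*

**Theorem 2.4** (The price of robustness).

1. *If $D_+(i,j)>9/8$ for all $j\ne i$, then $S_i$ can be recovered in polynomial time in the semirandom model.*
2. *For every $D<9/8$ there is a three-community model with $D_+(3,1)=D_+(3,2)>D$ in which no estimator recovers $S_3$ in the semirandom model.*

The proofs of Theorems 2.2 and 2.3 condition on the community sizes and use only that $|S_i|=(\pi_i+o(1))n$. Both theorems therefore also hold for a uniformly random partition with prescribed, known sizes.

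### 2.4 An operational interpretation

The **profile** $d(v)\in\mathbb R^r$ of a vertex lists its numbers of $G$-neighbors in $S_1,\dots,S_r$, divided by $\ell$. Define $\theta_i\in\mathbb R^r$ by $\theta_{ii}=a\pi_i$ and $\theta_{ik}=b\pi_k$ for $k\ne i$. For $x\ge0$ let $I_i(x)=\sum_kh(x_k,\theta_{ik})$.

For $v\in S_i$, Stirling's formula and the Chernoff bound give
$$\Pr[d(v)=x]=n^{-I_i(x)+o(1)},\qquad \Pr\big[\|d(v)-\theta_i\|_1>\eta\big]\le n^{-\Omega(1)}.\tag{4}$$
The first estimate is uniform over bounded $x\in\ell^{-1}\mathbb Z_{\ge0}^r$, and the second holds for each fixed $\eta>0$. Both remain true if neighbors in a fixed set of $o(n)$ vertices are not counted.

Given a directed graph on $[r]$ and $i\ne j$, call nonnegative vectors $(x,y)$ **$(i,j)$-exchangeable** if
$$\big(i\to j\ \text{ or }\ x_i\le y(C_i)\big)\quad\text{and}\quad\big(j\to i\ \text{ or }\ y_j\le x(C_j)\big).$$
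They are **strictly** exchangeable if this holds with strict inequalities. Both properties persist when arrows are added. The next lemma is proved in Appendix A.

**Lemma 2.5.** *Fix a directed graph with $i\not\to j$.*

1. *The minimum of $I_j(y)$ over exchangeable pairs $(\theta_i,y)$ is $c(i,j)$.*
2. *If also $j\not\to i$, the infimum of $\max\{I_i(x),I_j(y)\}$ over exchangeable pairs $(x,y)$ is the right side of (3).*

*In either case, if the value is below $1$, then some strictly exchangeable pair of the stated form has value below $1$.*

## 3 Lower bounds

We prove Theorem 2.2. Let $i_0\in U$ and $j_0\notin U$ satisfy $D_*(i_0,j_0)<1$. We will construct many samples of the model that have different sets $S_U$ and a common monotone modification. Fix one labeling $\sigma$ with the given sizes and draw $G$. Vertex names are randomized in Section 3.3.

### 3.1 Types of pairs

By regularity, we can order the arrows of the disguise graph so that each has cost below $1$ when it is added. A **stage** is an initial segment of this order.

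A **type** consists of labels $(i,j)$, a stage, and target profiles $(x,y)$ that are strictly $(i,j)$-exchangeable at that stage. We use the following types.

* For each arrow there is a type $\langle i\to j\rangle$. Its stage consists of the earlier arrows. Its targets are $(\theta_i,y)$ with $I_j(y)<1$, given by Lemma 2.5(1).
* Whenever $i\leftrightarrow j$ there is a type $\langle i\leftrightarrow j\rangle$. Its stage ends with the later of the two arrows. Its targets are $(\theta_i,\theta_j)$.
* The **top** type has labels $(i_0,j_0)$, the final stage, and targets with $I_{i_0}(x),I_{j_0}(y)<1$. If no arrow joins $i_0$ and $j_0$, these targets come from Lemma 2.5(2). Otherwise we use the targets of such an arrow, in the appropriate order.

The two targets of the top type, and the second target of each type $\langle i\to j\rangle$, are called **root targets**. Choose $\epsilon>0$ so that each root target has $I$-value below $1-2\epsilon$. Choose $\eta>0$ so that strict exchangeability survives moving each target by $2\eta$ in $\ell_1$.

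### 3.2 Growing the gadgets

Fix a set $R$ containing $\lceil n^{1-\epsilon}\rceil$ vertices of each community. The **pool** of a root target $x$ with label $i$ consists of the vertices of $R\cap S_i$ that have exactly $\lfloor x_k\ell\rfloor$ neighbors in $S_k\setminus R$, for every $k$. To *draw a root* is to choose a uniformly random member of the relevant pool.

Let $M=\lceil\ell^2\rceil$. Draw $M$ pairs of roots, each pair having the top type. Then expand every pair, including newly created pairs, in a fixed order.

To expand a pair $(u,v)$ with labels $(i,j)$, apply the following rule. Arrows and the set $C_i$ refer to the stage of the pair's type. Neighbors of a vertex exclude its parent, and roots have no parent.

* **Carry.** If $i\to j$, pair every neighbor $w\in S_i$ of $u$ with a newly drawn root $w'\in S_j$. The pair $(w,w')$ has type $\langle i\to j\rangle$, and $u$ is the parent of $w$.
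* **Match.** Otherwise, consider the neighbors of $u$ in $S_i$ and the neighbors of $v$ in $\bigcup_{k\in C_i\setminus\{i\}}S_k$. Pair all of the smaller set with distinct members of the larger set, uniformly at random. A new pair $(w,w')\in S_i\times S_k$ has type $\langle i\leftrightarrow k\rangle$. The parents of $w$ and $w'$ are $u$ and $v$.

Then apply the same rule with $(u,i)$ and $(v,j)$ interchanged. The two applications use different neighbors, because $j\notin C_i$ whenever $i\not\to j$, and symmetrically. The process aborts if it meets an empty pool or would pair a vertex twice.

The process has bounded depth. Give the type of the $k$th arrow rank $2k$. Give $\langle i\leftrightarrow j\rangle$ rank $2k+1$ if its later arrow is the $k$th, and give the top type rank $2r^2$. Expansion strictly lowers the rank, so there are at most $g=2r^2$ generations.

Let $T$ be the set of paired vertices, and let $\phi$ exchange the two vertices of every pair. The pairs arising from one top pair form a **gadget**. Put $B=V\setminus(T\cup R)$. For $u\in T$, let $N_k(u)$ be its set of neighbors in $B\cap S_k$.

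**Lemma 3.1.** *With high probability the process does not abort, and the following hold.*

1. *We have $|T|=\ell^{O(1)}$, and all vertices of $T$ have degree $O(\ell)$.*
2. *Every edge within $T$ joins a parent to its child, and no edge joins $T$ to $R\setminus T$.*
3. *For every $i$ and every $u\in T\cap S_i$, we have $|N_i(u)|\le|N_i(\phi u)|$.*

*Proof.* Membership in a given pool is independent across vertices. By (4), each pool has expected size at least $2n^\epsilon$. With high probability each has at least half its expected size.

Put $\rho=2g+1$. Call $v\in R$ *clean* if its ball of radius $\rho$ has three properties: it induces a tree, it contains no other vertex of $R$, and each $w\ne v$ in it satisfies $\|d(w)-\theta_{\sigma(w)}\|_1\le\eta$.

Condition on $v$ belonging to a pool and on its set $N$ of $O(\ell)$ neighbors outside $R$. All other edges keep their original law. The probability that $v$ has a neighbor in $R$ is $O(\ell n^{-\epsilon})$. If it has none and is not clean, then $G-v$ contains a path of length at most $2\rho$ that starts in $N$ and whose last vertex

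* lies in $R$, or
* is another vertex of $N$, or
* has an extra edge to the path, or
* violates the profile condition.

The expected number of paths of length at most $2\rho$ from $N$ is $\ell^{O(1)}$. The four requirements contribute further factors $O(n^{-\epsilon})$, $O(\ell/n)$, $O(\ell/n)$ and $n^{-\Omega(1)}$. For the last, apply (4) to the edges from the last vertex to vertices other than $v$ and those of the path. Thus a pool vertex is unclean with conditional probability $n^{-\Omega(1)}$. By Markov's inequality, with high probability only an $n^{-\Omega(1)}$ fraction of each pool is unclean.

As long as the roots drawn are clean and distinct, each expansion creates $O(\ell)$ pairs. So only $\ell^{O(1)}$ draws are needed, and with high probability they are all clean and distinct. Every paired vertex is within $g$ parent steps of a root. The balls of radius $g$ around the roots are disjoint trees, with no edges to each other or to $R\setminus T$. Hence there is no abort, and (1) and (2) hold.

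For (3), let $v=\phi u$. If the carry rule was applied to $u$, then $N_i(u)$ is empty. Otherwise, let $e_k(\cdot)$ count non-parent neighbors in $S_k$. The profiles of $u$ and $v$ are within $\eta$ of their targets, so $e_i(u)\le\sum_{k\in C_i}e_k(v)$. No neighbor of $v$ in $S_i$ becomes its child. Therefore
$$|N_i(u)|=\max\Big\{0,\ e_i(u)-\sum_{k\in C_i\setminus\{i\}}e_k(v)\Big\}\le e_i(v)=|N_i(v)|.\qquad\square$$

### 3.3 Swapping a gadget

For $u\in T$ and $k\in[r]$, choose $\widetilde N_k(u)\subseteq B\cap S_k$ of size $|N_k(u)|$. Take it to be a uniformly random subset or superset of $N_k(\phi u)$, whichever the sizes permit. These choices are independent.

For $\xi\in\{0,1\}^M$, let $T_\xi$ be the union of the gadgets whose bit is $1$. Let $\phi_\xi$ agree with $\phi$ on $T_\xi$ and fix all other vertices. Form $\widetilde G_\xi$ from $G$ by replacing $N_k(u)$ with $\widetilde N_k(u)$ for all $u\in T_\xi$ and all $k$. Finally, let $(\sigma_\xi,G_\xi)$ be the image of $(\sigma,\widetilde G_\xi)$ under $\phi_\xi$. If the process aborted, make no changes.

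Let $\psi$ be an independent uniformly random permutation of $V$.

**Lemma 3.2.** *For each fixed $\xi$, the labeled graph $\psi(\sigma_\xi,G_\xi)$ has exactly the law of the planted partition model with the given sizes.*

*Proof.* Fix the transcript of a run that does not abort, meaning its list of pairs, types and parents. Call two graphs equivalent if they agree except on pairs between $T$ and $B$, and have the same numbers $|N_k(u)|$.

Equivalent graphs have the same probability under the model. They also produce this transcript with the same probability. Indeed, their pools coincide, and a carry step takes the same vertices in both. A match step chooses from sets of the same sizes, and the recorded choice is available in both graphs.

Hence, given the transcript and the equivalence class, the sets $N_k(u)$ are independent uniform subsets of $B\cap S_k$ of prescribed sizes. A uniform subset or superset of a uniform set is uniform. Since $T_\xi$ is closed under $\phi$, each original set is used for exactly one set of $\widetilde G_\xi$, so these sets are also independent. Thus $\widetilde G_\xi$ has the law of $G$.

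The permutation $\psi\phi_\xi$ is uniform and independent of $\widetilde G_\xi$, which proves the lemma. $\square$

### 3.4 A common observation

Let $H$ consist of the edges that lie in every $G_\xi$, together with every edge that, for some $\xi$, belongs to $G_\xi$ and lies inside a community of $\sigma_\xi$.

**Lemma 3.3.** *On the event of Lemma 3.1, $H$ is a monotone modification of every $(\sigma_\xi,G_\xi)$. It differs from each $G_\xi$ in $\ell^{O(1)}$ edges.*

*Proof.* By definition, $H$ contains the inside edges of every $(\sigma_\xi,G_\xi)$. It remains to prove the following claim: an inside edge of $(\sigma_\xi,G_\xi)$ that crosses between communities of $\sigma_{\xi'}$ belongs to $G_{\xi'}$.

Such an edge meets $T$. By Lemma 3.1(2), it joins a gadget to $B$ or lies within one gadget. Its presence and the labels of its ends depend only on that gadget's bit, so it suffices to compare the bits $0$ and $1$.

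First consider a pair $uw$ with $w\in B$. Let $u\in S_i$ and $v=\phi u\in S_j$. For bit $0$, the inside neighbors of $u$ in $B$ form the set $N_i(u)$. For bit $1$, the vertex $u$ has label $j$, and its neighbors in $B\cap S_k$ form the set $\widetilde N_k(v)$. Lemma 3.1(3), applied to $u$ and to $v$, gives
$$N_i(u)\subseteq\widetilde N_i(v),\qquad \widetilde N_j(v)\subseteq N_j(u).$$
So an inside edge for either bit is present for the other.

Within a gadget, the edges for bit $0$ are the parent–child edges $e$, and the edges for bit $1$ are their images $\phi(e)$. If $e$ came from a match step, then $\phi(e)$ is also a parent–child edge, so both are present for both bits. If $e$ came from a carry step, then $e$ and $\phi(e)$ each lie inside a community of $\sigma$, so neither crosses for either bit. This proves the claim.

All changes involve edges meeting $T$. Each gadget has two versions, so there are $O(|T|\ell)$ such edges. $\square$

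*Proof of Theorem 2.2.* Choose $\xi$ uniformly and independently. Consider the triple $\psi(\sigma_\xi,G_\xi,H)$, with $H$ replaced by $G_\xi$ outside the event of Lemma 3.1. By Lemma 3.2, its first two coordinates follow the model. The adversary samples the third coordinate conditionally on the first two. By Lemma 3.3, this adversary is monotone and makes $\ell^{O(1)}$ changes.

Now condition on everything except $\xi$. On the event of Lemma 3.1, the observation $\psi H$ does not depend on $\xi$. The $2^M$ sets $\psi(\sigma_\xi^{-1}(U))$ are distinct, because each top pair has one label in $U$ and one outside. So a list of size $n^{O(1)}$ contains the true set with probability at most $n^{O(1)}2^{-M}+o(1)=o(1)$. $\square$

## 4 The price of robustness

### 4.1 An example

Take $a=26$, $b=13$ and $\pi=(\frac1{13},\frac1{13},\frac{11}{13})$. The arrow $1\to2$ costs $h(2,1)+h(1,2)=\log2<1$. After that, $2\to1$ costs $h(2,1)<1$. A first arrow involving community $3$ would cost at least $11\,h(1,2)>3$.

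So the parameters are regular, with $\lambda_1=\mu_1$ and $\lambda_2=\mu_2$. For $j=1,2$,
$$D_+(3,j)\ge12\big(\tfrac32-\sqrt2\big)>1.029,\qquad D_*(3,j)=11\max_t(1+t-2^t)<0.947.$$
By Theorems 2.1 and 2.2, $S_3$ can be recovered in the random model but not in the semirandom model.

Write $\kappa=\max_t\Delta_t(a,b)$. In this example $D_*(3,j)=\pi_3\kappa$, which is the quantity governing a single community planted in an Erdős–Rényi graph [HWX17]. The adversary has removed all the help provided by the other two communities.

### 4.2 When the divergence drops

**Proposition 4.1.** *Order the communities so that $\pi_1\le\dots\le\pi_r$. If*
$$\pi_1h(a,b)+\pi_2h(b,a)\le1\quad\text{and}\quad\pi_2h(a,b)\le1,\tag{5}$$
*then $\min_{j\ne i}D_*(i,j)<\min_{j\ne i}D_+(i,j)$ for every $i$. Otherwise $D_*=D_+$.*

*Proof.* For $0<t<1$, both $\Delta_t(\mu,\lambda)$ and $\Delta_t(\lambda,\mu)$ strictly decrease as $\lambda$ increases to $\mu$. Under (5) we have $1\leftrightarrow2$, so $\lambda_1>b\pi_1$. Hence $D_*<D_+$ for every pair containing community $1$. Since $D_+$ increases with the community sizes, $\min_{j\ne i}D_+(i,j)$ is attained at such a pair.

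Conversely, if $D_*\ne D_+$ then some double arrow exists. Consider the first one completed, with $i\to j$ preceding $j\to i$. Then $\pi_ih(a,b)+\pi_jh(b,a)\le1$ and $\pi_jh(a,b)\le1$. These imply (5), because
$$h(a,b)-h(b,a)=(a+b)\log(a/b)-2(a-b)\ge0.\qquad\square$$

### 4.3 Proof of Theorem 2.4

We first show that
$$\kappa\le\tfrac18\big(h(a,b)+h(b,a)\big).\tag{6}$$
Put $w=\log(a/b)$ and $z=(e^{tw}-1)/(e^w-1)\in[0,1]$. Hoeffding's lemma gives
$$tw=\log(1-z+ze^w)\le zw+w^2/8.$$
Therefore $\Delta_t(a,b)=(a-b)(t-z)\le(a-b)w/8$. This is (6), since $h(a,b)+h(b,a)=(a-b)w$.

*Part 1.* If the disguise graph is empty, then $D_*=D_+$ and Theorem 2.3 applies. Otherwise consider its first arrow. By (2), the two ends of this arrow have $D_+\le1$, so neither is $i$. Let $j$ be the smaller of these two communities. The cost of the arrow is at least $\pi_j(h(a,b)+h(b,a))$, so (6) gives $\pi_j\kappa\le1/8$. Since
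$$9/8<D_+(i,j)\le(\pi_i+\pi_j)\kappa,$$
we have $\pi_i\kappa>1$.

By (2), the first arrow into or out of $i$ would cost at least $\pi_i\kappa$, so there is none. Thus $\lambda_i=b\pi_i$, and $D_*(i,k)\ge\pi_i\kappa>1$ for every $k\ne i$. Apply Theorem 2.3.

*Part 2.* Take $\pi=(\frac1{10},\frac1{10},\frac45)$ and fix $\epsilon\in(0,\frac12)$. Let $a/b\downarrow1$, scaling $(a,b)$ so that $\kappa=\frac54(1-\epsilon)$. Taylor expansion gives
$$h(a,b)\to4\kappa,\qquad h(b,a)\to4\kappa,\qquad\Delta_{1/2}(a,b)\to\kappa.$$

The initial costs of $1\to2$ and $2\to1$ tend to $1-\epsilon$. A first arrow involving community $3$ costs at least $4(1-\epsilon)-o(1)>1$. So for $a/b$ close to $1$ the parameters are regular, and the disguise graph is $1\leftrightarrow2$. Once $a\le2b$, we have $\lambda_1=\mu_1$, and so $D_*(3,1)=\pi_3\kappa=1-\epsilon$. Theorem 2.2 rules out recovery of $S_3$. Meanwhile
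$$D_+(3,1)=D_+(3,2)\ge\tfrac9{10}\Delta_{1/2}(a,b)\to\tfrac98(1-\epsilon).$$
Choosing $\epsilon$ small finishes the proof. $\square$

## 5 Proof of exact recovery

We prove Theorem 2.3. Arrows now refer to the disguise graph. We identify graphs with their adjacency matrices, write $J$ for the all-ones matrix, and put $\delta=\ell^{-1/4}$.

### 5.1 States and conflicts

A **state** is a pair $\alpha=(i,f)\in[r]\times\{0,1\}$, with label $\bar\alpha=i$. It is **typical** if $f=0$ and **rare** if $f=1$. Associate to the states the compact convex sets
$$K_{(i,0)}=\{\theta_i\},\qquad K_{(i,1)}=\{x\ge0:I_i(x)\le1\}.$$
States $\alpha,\beta$ with different labels **conflict** if no pair in $K_\alpha\times K_\beta$ is $(\bar\alpha,\bar\beta)$-exchangeable. This relation is symmetric.

**Lemma 5.1.** *Let $i\ne j$.*

1. *If $i\not\to j$, then $(i,0)$ conflicts with both states of label $j$.*
2. *If $D_*(i,j)>1$, then every state of label $i$ conflicts with every state of label $j$.*

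*Proof.* A missing arrow has cost above $1$, so (1) follows from Lemma 2.5(1).

For (2), suppose an arrow joins $i$ and $j$, and say $i\to j$ came first. When it was added, $h(\mu_i,\lambda_i)+h(\lambda_j,\mu_j)\le1$, and this remains true at the end. Then inequality (2) gives $D_*(i,j)\le1$, a contradiction. So there is no such arrow, and Lemma 2.5(2) applies. $\square$

By compactness there is a constant $\gamma>0$ with the following property. Suppose states $\alpha,\beta$ of labels $i,j$ conflict, and $x,y$ lie within $\ell_1$-distance $\gamma$ of $K_\alpha,K_\beta$ respectively. Then
$$\big(i\not\to j\text{ and }x_i\ge y(C_i)+\gamma\big)\quad\text{or}\quad\big(j\not\to i\text{ and }y_j\ge x(C_j)+\gamma\big).\tag{7}$$
For each state, fix a rational polytope $P_\alpha$ that contains $K_\alpha$ in its interior and lies within distance $\gamma$ of it.

The **true state** of $v\in S_i$ is $(i,0)$ if $d(v)\in P_{(i,0)}$, and $(i,1)$ otherwise. We call $v$ typical or rare accordingly.

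### 5.2 High-probability bounds

Let $\bar G_{uv}$ equal $p$ if $\sigma(u)=\sigma(v)$ and $q$ otherwise.

**Lemma 5.2.** *With high probability:*

1. *every vertex $v$, with true state $\alpha$, has $d(v)\in P_\alpha$;*
2. *every vertex has $O(1)$ rare neighbors in $G$;*
3. *$\|G-\bar G\|=O(\sqrt\ell)$.*

*Proof.* For some $\epsilon>0$, the polytope $P_{(i,1)}$ contains $\{I_i\le1+\epsilon\}$. All degrees are $O(\ell)$ with high probability. Now (1) follows from (4) by a union bound over $n$ vertices and $O(\ell^r)$ profiles.

For (2), fix a constant $k$ and distinct vertices $v,u_1,\dots,u_k$. If $u_s$ is rare, then its neighbor counts outside these $k+1$ vertices deviate from their means by $\Omega(\ell)$. These $k$ deviation events are independent of each other and of the edges $vu_s$. Each has probability at most $n^{-c_0}$, where $c_0>0$ does not depend on $k$. So the expected number of vertices with $k$ rare neighbors is at most $n(a\ell)^kn^{-c_0k}$, which vanishes for $k>1/c_0$.

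For (3), we use [LR15, Theorem 5.2]. It implies that a graph with independent edges, each of probability $O(\log n/n)$, satisfies $\|G-\mathbb EG\|=O(\sqrt{\log n})$ with high probability. Here $\bar G=\mathbb EG+pI$. $\square$

The next lemma follows the approach of [GV16, MPW16]. We prove it in Appendix B.

**Lemma 5.3.** *Suppose Lemma 5.2(3) holds. From any monotone modification $H$, one can compute in polynomial time a labeling $\tau$ that differs from $\sigma$ on $O(n/\sqrt\ell)$ vertices, up to a renaming that preserves $\pi$.*

The disguise graph and $D_*$ are invariant under such renamings, and Lemma 5.2 holds for all of them simultaneously. We may therefore assume that $\tau$ and $\sigma$ differ on at most $\delta n$ vertices. The rest of the proof is deterministic.

### 5.3 The semidefinite program

The variables are symmetric matrices $X$ and $W$ indexed by vertex–state pairs. The entry $X_{v\alpha,u\beta}$ stands for the event that $v$ and $u$ have states $\alpha$ and $\beta$. The entry $W_{v\alpha,u\beta}$ stands for the event that, in addition, $uv$ was an edge before the adversary acted.

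Write $m_{v\alpha}=X_{v\alpha,v\alpha}$. Let $Q_{v\alpha,u\beta}$ equal $p$ if $\bar\alpha=\bar\beta$ and $q$ otherwise, and let $\circ$ denote the entrywise product.

**Program 5.4.** *Find entrywise nonnegative $X,W$ such that, for all $u,v,\alpha,\beta$,*
$$X\succeq0,\qquad\sum_\alpha m_{v\alpha}=1,\qquad\sum_\beta X_{v\alpha,u\beta}=m_{v\alpha},\tag{P1}$$
$$W_{v\alpha,u\beta}\le H_{uv}X_{v\alpha,u\beta}\ \text{ if }\bar\alpha=\bar\beta,\qquad W_{v\alpha,u\beta}\ge H_{uv}X_{v\alpha,u\beta}\ \text{ if }\bar\alpha\ne\bar\beta,\tag{P2}$$
$$\frac1\ell\Big(\sum_u\sum_{\beta:\bar\beta=k}W_{v\alpha,u\beta}\Big)_{k\in[r]}\in m_{v\alpha}P_\alpha,\tag{P3}$$
$$\sum_u\sum_{\beta\text{ rare}}W_{v\alpha,u\beta}\le\delta\ell\,m_{v\alpha},\tag{P4}$$
$$\sum_u\sum_{\beta:\bar\beta\ne\tau(u)}X_{v\alpha,u\beta}\le\delta n\,m_{v\alpha},\tag{P5}$$
$$W\preceq Q\circ X+\delta\ell\,\mathrm{diag}(m).\tag{P6}$$

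Constraint (P3) is a finite system of linear inequalities, so this is an SDP of polynomial size. The algorithm gives each vertex $v$ the label of a state that maximizes $m_{v\alpha}$.

The program is feasible. Let $z$ be the indicator vector of the true states, and put $X=zz^\top$ and $W_{v\alpha,u\beta}=G_{uv}z_{v\alpha}z_{u\beta}$. Then (P1) is clear, and (P2) says that $H$ is a monotone modification. Constraints (P3), (P4) and (P6) follow from the three parts of Lemma 5.2, and (P5) follows from Lemma 5.3.

### 5.4 Conflicting states have no mass

Fix any feasible solution. Let $F$ be the set of pairs $(v,\alpha)$ such that $\alpha$ conflicts with the true state of $v$. For $(v,\alpha)\in F$, put
$$E_{v\alpha}=\sum_{(u,\beta)\in F}\big(G_{uv}X_{v\alpha,u\beta}+W_{v\alpha,u\beta}\big).$$
We first show that each conflict needs many neighboring conflicts.

**Lemma 5.5.** *For every $(v,\alpha)\in F$, we have $E_{v\alpha}\ge(\gamma-2\delta)\,\ell\,m_{v\alpha}$.*

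*Proof.* Assume $m_{v\alpha}>0$. Let $i=\sigma(v)$, $j=\bar\alpha$ and $x=d(v)$. Let $y\in P_\alpha$ be the vector in (P3) divided by $m_{v\alpha}$. One of the alternatives in (7) holds.

*Case 1: $i\not\to j$ and $x_i\ge y(C_i)+\gamma$.* By (P1),
$$\ell\,x_i\,m_{v\alpha}=\sum_{u\in S_i}\sum_\beta G_{uv}X_{v\alpha,u\beta}.$$
Terms with $u$ rare contribute at most $\delta\ell m_{v\alpha}$, by Lemma 5.2(2). Terms with $(u,\beta)\in F$ contribute at most $E_{v\alpha}$.

In every other term, $\beta$ does not conflict with $(i,0)$. Lemma 5.1(1) gives $\bar\beta\ne j$. Since $u,v\in S_i$, we have $G_{uv}\le H_{uv}$, so by (P2) the term is at most $W_{v\alpha,u\beta}$. Those with $\beta$ rare sum to at most $\delta\ell m_{v\alpha}$, by (P4). If $\beta$ is typical, then Lemma 5.1(1), applied in both directions, gives $\bar\beta\in C_i$. Hence
$$\ell\,x_i\,m_{v\alpha}\le E_{v\alpha}+2\delta\ell\,m_{v\alpha}+\ell\,y(C_i)\,m_{v\alpha}.$$

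*Case 2: $j\not\to i$ and $y_j\ge x(C_j)+\gamma$.* Here
$$\ell\,y_j\,m_{v\alpha}=\sum_u\sum_{\beta:\bar\beta=j}W_{v\alpha,u\beta}.$$
Terms with $\beta$ rare contribute at most $\delta\ell m_{v\alpha}$, by (P4). Terms with $(u,\beta)\in F$ contribute at most $E_{v\alpha}$.

In every other term, $\beta=(j,0)$ does not conflict with the true state of $u$. Lemma 5.1(1) gives $u\notin S_i$, so $H_{uv}\le G_{uv}$. By (P2) and (P1), the term is at most $G_{uv}m_{v\alpha}$. Rare vertices $u$ contribute at most $\delta\ell m_{v\alpha}$, and typical ones have $\sigma(u)\in C_j$. Hence
$$\ell\,y_j\,m_{v\alpha}\le E_{v\alpha}+2\delta\ell\,m_{v\alpha}+\ell\,x(C_j)\,m_{v\alpha}.$$
In both cases the lemma follows. $\square$

Let $m_F=\sum_{(v,\alpha)\in F}m_{v\alpha}$. The spectral constraints give a bound in the other direction.

**Lemma 5.6.** *We have $\sum_{(v,\alpha)\in F}E_{v\alpha}\le(4a+2)\,\delta\ell\,m_F$.*

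*Proof.* Let $Z_{vu}$ be the sum of $X_{v\alpha,u\beta}$ over all $\alpha,\beta$ with $(v,\alpha),(u,\beta)\in F$. By (P1), $Z\succeq0$ and $\operatorname{tr}Z\le m_F$.

If $(u,\beta)\in F$, then $\bar\beta\ne\sigma(u)$. So either $\bar\beta\ne\tau(u)$ or $\tau(u)\ne\sigma(u)$. By (P5) and (P1), it follows that $\langle J,Z\rangle\le2\delta n\,m_F$. Lemma 5.2(3) now gives
$$\langle G,Z\rangle\le p\langle J,Z\rangle+\delta\ell\operatorname{tr}Z\le(2a+1)\delta\ell\,m_F.$$
Testing (P6) against the indicator vector $\mathbf 1_F$ gives
$$\mathbf 1_F^\top W\mathbf 1_F\le p\langle J,Z\rangle+\delta\ell\,m_F\le(2a+1)\delta\ell\,m_F.$$
The two left sides add up to $\sum_FE_{v\alpha}$. $\square$

*Proof of Theorem 2.3.* The last two lemmas give $(\gamma-2\delta)m_F\le(4a+2)\delta\,m_F$. Since $\delta\to0$, we have $m_F=0$ for large $n$. The state selected for each vertex has mass at least $1/(2r)$, so it does not conflict with the true state. Lemma 5.1(2) gives the conclusion.

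It is enough to solve the program to additive accuracy $n^{-10}$, which takes polynomial time. In that case we apply Lemma 5.5, with $\gamma/2$ in place of $\gamma$, only to pairs with $m_{v\alpha}\ge n^{-2}$. The remaining pairs have total mass $O(1/n)$. We obtain $m_F=O(1/n)$, and the conclusion is unchanged. $\square$

## A Proof of Lemma 2.5

Since $i\not\to j$, we have $j\notin C_i$ and $i\notin C_j$. In particular, $\theta_j(C_i)=b\pi(C_i)$ and $\theta_i(C_j)=b\pi(C_j)$. The log-sum inequality gives
$$\min_{y(C_i)=z}\ \sum_{k\in C_i}h(y_k,b\pi_k)=h(z,b\pi(C_i)).\tag{8}$$

*Part 1.* By (8), meeting the constraint $y(C_i)\ge\mu_i$ costs $h(\mu_i,\lambda_i)$. If $j\not\to i$, there is also the constraint $y_j\le b\pi(C_j)$, which costs $h(\lambda_j,\mu_j)$. These constraints involve different coordinates, so their costs add to $c(i,j)$. The minimizer has $y_j>0$. Slightly increasing $y_i$ and decreasing $y_j$ makes the constraints strict.

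*Part 2.* The exchangeable pairs form a convex set, and $I_i,I_j$ are convex. By the minimax theorem, the infimum equals
$$\max_{t\in[0,1]}\ \inf_{x,y}\ \big[tI_i(x)+(1-t)I_j(y)\big].$$
The two constraints again involve disjoint coordinates. By (8), the first contributes
$$\min_{z\le z'}\ \big[t\,h(z,\mu_i)+(1-t)\,h(z',b\pi(C_i))\big].$$
This is zero if $\mu_i\le b\pi(C_i)$. Otherwise, by convexity, it is attained with $z=z'$, and (1) evaluates it. In both cases it equals $\Delta_t(\mu_i,\lambda_i)$. Likewise the second constraint contributes $\Delta_t(\lambda_j,\mu_j)$. Slightly increasing $y_i$ and $x_j$ makes both constraints strict. $\square$

## B Proof of Lemma 5.3

Let $Y$ maximize $\langle H-\frac{p+q}2J,\,Y\rangle$ subject to $Y\succeq0$, $Y\ge0$ and $Y_{vv}=1$. The $0/1$ partition matrix $Y^\sigma$ of $\sigma$ is feasible. The matrix $Y^\sigma-Y$ is nonnegative inside communities and nonpositive between them, and so is $H-G$. Writing $\|\cdot\|_1$ for the entrywise norm, we get
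$$0\ge\Big\langle H-\tfrac{p+q}2J,\,Y^\sigma-Y\Big\rangle\ge\Big\langle G-\tfrac{p+q}2J,\,Y^\sigma-Y\Big\rangle\ge\tfrac{p-q}2\|Y^\sigma-Y\|_1-2n\|G-\bar G\|.$$
Hence $\|Y^\sigma-Y\|_1=O(n^2/\sqrt\ell)$. An additive error of $1$ in the optimization does not affect this bound.

For every tuple $(w_1,\dots,w_r)\in V^r$, form the labeling $v\mapsto\arg\max_iY_{vw_i}$. Among these $n^r$ labelings, let $\tau$ minimize $\|Y^\tau-Y\|_1$.

By averaging, each $S_i$ contains a vertex $w_i$ whose column of $Y^\sigma-Y$ has $\ell_1$-norm $O(n/\sqrt\ell)$. For this tuple, each mislabeled vertex contributes at least $1$ to the total error of these $r$ columns. So this labeling has $O(n/\sqrt\ell)$ errors, and the triangle inequality gives $\|Y^\tau-Y^\sigma\|_1=O(n^2/\sqrt\ell)$.

Averaging again, each $S_i$ contains a vertex whose $\tau$-class differs from $S_i$ in $O(n/\sqrt\ell)$ elements. These $r$ classes are distinct, so they are all the classes. Name them so that their sizes are ordered as the $\pi_i$ are. For large $n$, this agrees with the true naming up to a permutation that preserves $\pi$. $\square$
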